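# Recursive Learning in High Dimensions: A Sharp Threshold for Model Collapse and an Optimal Training Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each generation of a model is trained on $n$ fresh real samples and $m$ samples from its predecessor. In classical settings, a suitable weighting of the two sources prevents model collapse and improves on real data alone, by the golden ratio when $m=n$. We determine what is possible when the model must preserve a latent factor and the dimension is proportional to $n$ and $m$. In the spiked covariance model, we find the best long-run accuracy over all rotation-equivariant learners that publish low-rank factor models. The factor survives if and only if $s_1+\varphi_2>1$, where $s_1$ is the signal-to-noise ratio of one real batch and $\varphi_2$ is the accuracy with which a direction can be recovered from one synthetic batch. Below this threshold, every such learner loses the factor, even from a perfect start. Above it, a coupled eigenvector method reaches the optimal accuracy in logarithmically many generations, even when no single real batch reveals the factor. The golden ratio reappears as the strong-signal limit of the optimum. Near the threshold, weighted training is suboptimal, and it can erase a factor that the real data alone would recover.

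## 1 Introduction

Generative models now supply part of the data on which their successors are trained. When they supply all of it, errors compound and the real distribution is eventually lost. This is model collapse (Shumailov et al., 2024). It can be mitigated by accumulating all past data (Gerstgrasser et al., 2024; Barzilai and Shamir, 2025) or by reusing a fixed real dataset (Bertrand et al., 2024). If old data cannot be kept, one is left with the *fresh data augmentation* framework of Alemohammad et al. (2024). There each generation sees $n$ new real samples, $m$ samples from the previous model, and nothing else.

He, Xu and Cheng (2025) analyzed weighted training in this framework. For Gaussian estimation, generalized linear models and distribution functions, they found the same asymptotically optimal weight on real data,
$$
w^\star=\frac{\sqrt{k^2+4k}-k}{2},\qquad k=\frac nm .
$$
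The long-run error is then $w^\star$ times the error of one real batch, and $w^\star$ is the reciprocal of the golden ratio when $k=1$. Garg, Bhattacharya and Sur (2025) found the same constant for minimum-norm interpolation.

These results optimize a weight within one family of estimators, and those estimators are exactly or asymptotically linear. Learning a latent factor in high dimension is different, because below a critical sample size the factor cannot be estimated at all (Baik, Ben Arous and Péché, 2005; Paul, 2007). Each generation must then pass its knowledge through a synthetic sample that has a threshold of its own. The algorithm-independent bounds of Kanabar and Gastpar (2026) and Wang and Zhang (2026) concern another constraint: the data are retained, but their sources are hidden. This leaves three questions.

- **Q1:** How much real and synthetic data does a lineage of models need in order to keep a latent factor?
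- **Q2:** Which training scheme is optimal, and is weighting enough?
- **Q3:** Can synthetic data let a lineage learn a factor that no single generation could learn?

We answer them for the spiked covariance model, which is the generative model behind probabilistic PCA. Our contributions are as follows.

1. **Exact limit and collapse threshold.** We compute the best long-run accuracy $Q^\star$ over all rotation-equivariant learners, with no restriction on computation. It is positive exactly when $s_1+\varphi_2>1$ (Proposition 1 and Theorem 1).
2. **An optimal scheme.** Coupled training, which solves an eigenvalue problem in twice the dimension, attains $Q^\star$ from any initial model (Theorem 2).
3. **The golden ratio as a limit.** For strong signals, the optimal error is asymptotically $w^\star$ times the single-batch error. In that regime no equivariant learner improves on the constant of He, Xu and Cheng (Corollary 1).
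4. **Collapse caused by weighting.** We derive the exact dynamics of weighted maximum likelihood. If $m\le 3n/2$, every weight $w\in(0,1)$ erases some factors that one real batch would recover (Theorem 3).

A single generation faces an estimation problem with two correlated spikes. Our one-step equations are of the replica-symmetric type known for low-rank and multi-view models (Lelarge and Miolane, 2019; Reeves, 2020; Keup and Zdeborová, 2024), and an additive threshold appears in the static problem of Deshpande et al. (2018). We derive the bound we need directly, from a TAP-type identity (Thouless, Anderson and Palmer, 1977) and the standard device of weak side information. The coupled matrix is an analogue of the Bethe Hessian of Saade, Krzakala and Zdeborová (2014); see also Mergny, Ko and Krzakala (2024). Our restart step is a noisy power iteration in the spirit of Hardt and Price (2014). To our knowledge, the limit of the recursive problem, its threshold and its attainability are new.

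Section 2 sets up the problem. Section 3 gives the optimal limit and the scheme that attains it. Section 4 treats weighted training, and Section 5 evaluates the formulas. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The projection onto the range of a matrix $L$ is $P_L$. Inequalities between vectors hold coordinatewise. The symbols $o_P$ and $O_P$ refer to the dimension $p\to\infty$. The positive constants $c,C$ may change from line to line.

### 2.2 Model Collapse in Latent Factor Models

The real distribution is $N(0,I_p+L^\star)$, where $L^\star=\lambda_1vv^\top$ and $v$ is an unknown unit vector. Generation $t$ publishes a model $N(0,I_p+L_t)$ with
$$
L_t\in\mathcal L=\{L:\ 0\preceq L\preceq\lambda_2I_p,\ \operatorname{rank}L\le r\}.
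$$
The rank $r$ and the strengths $\lambda_1,\lambda_2>0$ are fixed. The choice $\lambda_2=\lambda_1$ means that a model may not exaggerate its factors.

At step $t\ge1$, the learner receives $n_1=n$ new real samples and $n_2=m$ samples from model $t-1$. It knows which are which. Their uncentered sample covariance matrices are $S_1$ and $S_2$. We assume $n_i/p\to\alpha_i\in(0,\infty)$, write $k=\alpha_1/\alpha_2$, and put
$$
s_i=\alpha_i\lambda_i^2,\qquad \varphi_i=\frac{(s_i-1)_+}{s_i+\lambda_i},\qquad i=1,2 .
$$
For $n_i$ samples with one spike of strength $\lambda_i$, the squared correlation between the spike and the top sample eigenvector tends to $\varphi_i$. The top eigenvalue separates from the bulk exactly when $s_i>1$ (Paul, 2007).

We measure accuracy by the *overlap*
$$
Q_t=\|P_{L^\star}P_{L_t}\|^2 .
$$
For a rank-one model with direction $u_t$, this equals $(u_t^\top v)^2$.

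**Definition 1 (Equivariant Learner).** A learner is a sequence of possibly randomized rules, one for each $t$, that map the two current samples to an element of $\mathcal L$. It is *equivariant* if, for every orthogonal matrix $O$, applying $O$ to all samples changes the law of the output $L$ to that of $OLO^\top$.

Equivariance says that the learner has no preferred basis. It holds for maximum likelihood with any weights, spectral shrinkage, EM or gradient descent from an isotropic random start, and Bayes rules under the uniform prior. It excludes schemes in which the generations agree on a codebook in advance.

**Definition 2 (Total Collapse).** A learner suffers *total collapse* if $\lim_{p\to\infty}\limsup_{t\to\infty}\mathbb EQ_t=0$.

As in the definition of collapse by He, Xu and Cheng, the number of generations tends to infinity first. A collapsing lineage has therefore seen an unlimited amount of real data.

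## 3 Optimal Recursive Training

We first bound the overlap of every equivariant learner, and then construct a learner that meets the bound.

### 3.1 The Fundamental Limit

For $Q\in[0,1]$, define $T_Q:[0,1]^2\to[0,1)^2$ by
$$
\frac{T_Q(\mu)_i}{1-T_Q(\mu)_i}=h_i+\frac{Qh_j}{1+(1-Q)h_j},\qquad h_i=\frac{s_i\mu_i}{1+\lambda_i\mu_i},\qquad\{i,j\}=\{1,2\}. \tag{1}
$$
This map is continuous and monotone, so it has a largest fixed point $\bar\mu(Q)$. Set
$$
\Psi(Q)=\bar\mu_1(Q).
$$
Here $Q$ is the overlap of the previous model. The coordinates $\bar\mu_1$ and $\bar\mu_2$ describe how well the true direction and the previous model's direction can be estimated from both samples together.

**Proposition 1.** *The map $\Psi$ is continuous and nondecreasing, with $\Psi(0)=\varphi_1$. It has a fixed point $Q^\star\in[0,1)$ such that $\Psi(Q)>Q$ on $(0,Q^\star)$ and $\Psi(Q)<Q$ on $(Q^\star,1]$. Moreover,*
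$$
Q^\star>0\iff s_1+\varphi_2>1 . \tag{2}
$$
*In that case $Q^\star$ is the unique $Q\in(\varphi_1,1)$ that solves*
$$
s_2=\frac{(1+\lambda_2)\,y}{1-Q}+\frac{y(1+Q+y)}{y(1+Q+y)+Q^2},\qquad y=\frac{1+\lambda_1Q}{s_1(1-Q)}-1 . \tag{3}
$$

Write $\Psi^J$ for the $J$-fold iterate of $\Psi$.

**Theorem 1.** *For every $\varepsilon>0$,*
$$
\mathbb P\big(Q_t>\Psi(Q_{t-1})+\varepsilon\ \big|\ L_{t-1}\big)\longrightarrow0, \tag{4}
$$
*uniformly over equivariant learners, $t\ge1$ and $L_{t-1}\in\mathcal L$. Hence, for every equivariant learner and every initial model,*
$$
\limsup_{p\to\infty}\ \sup_{t\ge J}\ \mathbb EQ_t\le\Psi^J(1),\qquad\text{and}\qquad \Psi^J(1)\downarrow Q^\star\ \text{ as }J\to\infty .
$$
*The same bounds hold for any real covariance $I_p+L^\star$ with $0\preceq L^\star\preceq\lambda_1I_p$ and $\operatorname{rank}L^\star\le r$.*

The bound does not depend on $r$. It covers time-varying rules, including those that sacrifice current accuracy to help later generations. When $s_1+\varphi_2\le1$, even a perfect initial model falls below any given overlap within a number of generations that does not grow with $p$.

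### 3.2 Coupled Training

**Estimation.** Weighted training fits one direction to both samples. The synthetic sample, however, carries the predecessor's error as well as its knowledge. Coupled training adds a second vector to absorb that error. Assume $s_1+\varphi_2>1$, and that $\lambda_1,\lambda_2$ are known. The constants $\varepsilon_0,z,\zeta$ below depend only on the $\alpha_i$ and $\lambda_i$, and are specified in Appendix A.6.

> **Algorithm 1 (Coupled Training, one generation).**
>
> 1. **Estimate the inherited overlap.** Let $(i,j)=(1,2)$ if $s_1>1$, and $(i,j)=(2,1)$ otherwise. Let $b$ be the top unit eigenvector of $S_i$. Set $\widehat Q=(b^\top S_jb-1)/(\lambda_j\varphi_i)$, clipped to $[0,1]$.
> 2. **Coupled step, if $\widehat Q\ge\varepsilon_0$.** Over $x,x'\in\mathbb R^p$ with $|x|^2+|x'|^2=1$, maximize
> $$\sum_{i=1}^2\alpha_i\lambda_i\Big(\frac{x_i^\top S_ix_i}{1+\lambda_i}-|x_i|^2\Big),\qquad x_1=x,\quad x_2=\widehat Q^{1/2}x+(1-\widehat Q)^{1/2}x'. \tag{5}$$
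> Set $u_t=x/|x|$.
> 3. **Restart step, if $\widehat Q<\varepsilon_0$.** If $s_1>1$, set $u_t=b$. Otherwise let $u_t$ be the unit vector along $(zI-S_1)^{-1}b+\zeta g$, where $g\sim N(0,I_p/p)$.
> 4. **Publish** $L_t=\lambda_2u_tu_t^\top$.

Problem (5) is a symmetric eigenvalue problem of order $2p$. The rule is the same in every generation.

**Theorem 2.** *Let $s_1+\varphi_2>1$. There is a constant $C$ such that, for every $\varepsilon>0$ and every initial model, coupled training satisfies*
$$
\sup_{t\ge C\log p}\ \mathbb P\big(|Q_t-Q^\star|>\varepsilon\big)\longrightarrow0 .
$$

Theorems 1 and 2 identify $Q^\star$ as the optimal long-run overlap. They also show that extra factors and time-varying rules bring no long-run gain. The main regimes are collected below.

**Corollary 1.**

1. ***Unavoidable collapse.*** *Every equivariant learner suffers total collapse if and only if $s_1+\varphi_2\le1$.*
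2. ***Estimation improvement.*** *If $s_1>1$, then $Q^\star>\varphi_1$ for every $\alpha_2>0$.*
3. ***Learning below the single-batch threshold.*** *If $s_1\le1$ and $\lambda_1=\lambda_2=\lambda$, then $Q^\star>0$ if and only if*
$$
\alpha_1\Big(\alpha_2+\frac1\lambda\Big)>\frac{1+\lambda}{\lambda^4}.
$$
4. ***Golden ratio.*** *If $\lambda_1=\lambda_2$ and $k$ are fixed and $\alpha_1\to\infty$, then*
$$
\frac{1-Q^\star}{1-\varphi_1}\longrightarrow\frac{\sqrt{k^2+4k}-k}{2}.
$$

Part 3 answers Q3. The real batch can be an arbitrarily small multiple of the dimension, provided that $nm$ is a large enough multiple of $p^2$.

Parts 3 and 4 also show that no single effective sample size describes the recursion. When $m=n$ and $\lambda_1=\lambda_2$, synthetic data are worth about 62% more real data for strong signals, yet they do not lower the recovery threshold at all.

**Remark 1.** Condition (2) has a simple reading when $s_1<1$. A small overlap is multiplied by $\varphi_2$ when it passes through the synthetic sample, and the real batch can amplify it by $1/(1-s_1)$. Condition (2) says that the product exceeds one. Theorem 1 shows that starting from a large overlap does not help. For an optimal learner, keeping a factor requires exactly as much data as discovering it.

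## 4 Weighted Recursive Training

We now study the scheme of He, Xu and Cheng in the well-specified model $\{N(0,I_p+\lambda uu^\top):|u|=1\}$, with $\lambda_1=\lambda_2=\lambda$.

**Estimation.** Give the real sample weight $w_1=w\in(0,1)$ and the synthetic sample weight $w_2=1-w$. The weighted likelihood is maximized by the top eigenvector $u_t$ of $w_1S_1+w_2S_2$.

**Theoretical Analysis.** For $Q\in[0,1]$, there is a unique number $\omega$ such that
$$
A_i=\frac{w_i\lambda}{\omega-w_i/\alpha_i}\in(0,1]\quad(i=1,2),\qquad(1-A_1)(1-A_2)=QA_1A_2 . \tag{6}
$$
Put $\Delta=1-A_1^2/s_1-A_2^2/s_2$. Define $F_w(Q)=0$ if $\Delta\le0$, and otherwise
$$
F_w(Q)=\frac{(1-A_2)\,\Delta}{A_1\big[(1-A_2)(1+\lambda A_1/s_1)+(1-A_1)(1+\lambda A_2/s_2)\big]}. \tag{7}
$$
This is undefined only when $Q=0$, $A_1=A_2=1$ and $\Delta>0$. That case does not occur in parts 2 and 3 below.

**Theorem 3.** *Weighted training has the following properties.*

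1. ***Exact dynamics.*** *If $Q_{t-1}\to Q$ and $F_w(Q)$ is defined, then $Q_t\to F_w(Q)$ in probability.*
2. ***Collapse above the single-batch threshold.*** *Fix $\lambda>0$, $k\ge2/3$ and $w\in(0,1)$. There is $\bar s>1$ such that, whenever $s_1<\bar s$, weighted training suffers total collapse from every initial model.*
3. ***Failure to discover.*** *Suppose that $s_1<1<s_2$ and*
$$
s_1\Big(1-\frac1{s_2}\Big)+\varphi_2<1 . \tag{8}
$$
*Let the initial model be fitted to one real batch. For every $w\in(0,1)$ and $\varepsilon>0$, there is $c>0$ such that $\mathbb P(\max_{t\le e^{cp}}Q_t>\varepsilon)\to0$.*

Part 2 includes $m=n$ with the golden-ratio weight. For $1<s_1<\bar s$, a model fitted to one real batch has overlap $\varphi_1>0$, and discarding the synthetic data would keep that overlap forever. Weighted training drives it to zero, while coupled training raises it to $Q^\star>\varphi_1$.

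Part 3 shows that a gap remains for every $s_2>1$. When (2) and (8) both hold and $s_1<1$, coupled training finds the factor in $O(\log p)$ generations. Every fixed weight misses it for exponentially many generations.

## 5 Numerical Illustration

The table evaluates the limiting formulas at $\lambda_1=\lambda_2=1$. The entries are not simulations. The weighted column gives the largest fixed point of $F_{w^\star}$.

| $n/p$ | $m/n$ | Real data only, $\varphi_1$ | Weighted, $w=w^\star$ | Optimal, $Q^\star$ |
|---|---|---|---|---|
| 0.8 | 4 | 0 | 0 | 0.20 |
| 1.1 | 1 | 0.05 | 0 | 0.09 |
| 2 | 1 | 0.33 | 0.44 | 0.46 |

In the last row, weighting is close to optimal. In the first two rows, the way the samples are combined decides whether the factor survives.

## 6 Conclusion and Future Work

We determined the optimal long-run accuracy of recursive training for a latent factor in high dimension. The answer has a sharp collapse threshold, is attained by an eigenvector method, and contains the golden ratio as its strong-signal limit.

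The impossibility result concerns equivariant learners whose models have bounded rank and bounded strength. It does not cover full-rank generators or shared codebooks. For several true factors we proved the upper bound, but not a matching algorithm. Non-Gaussian factors and samples of unknown source also remain open.

## Appendix: Proofs

### A.1 Conventions and cited results

Write $S_i=X_iX_i^\top/n_i$ and $X_i=\Sigma_i^{1/2}W_i$, where $\Sigma_i$ is the population covariance and $W_i$ is a $p\times n_i$ standard Gaussian matrix. We freely replace $\alpha_i$ by $n_i/p$, which changes all operators by $o_P(1)$ in norm.

**Uniformity.** One-step statements are proved along arbitrary sequences of previous models whose overlaps converge. The limit maps are continuous, so the statements hold uniformly on compact sets of overlaps.

**Exponential bounds.** Suppose an event has probability at least $1/2$ and includes the bounds $\|W_i\|\le C\sqrt p$. By Gaussian concentration, $(W_1,W_2)$ lies within Frobenius distance $\eta\sqrt p$ of that event with probability at least $1-e^{-\eta^2p/2}$. Such a perturbation moves each $S_i$ by $O(\eta)$ in operator norm. Thus a convergence in probability that is stable under small operator-norm perturbations has failure probability at most $e^{-cp}$ at each fixed tolerance. This applies to eigenvalues, to eigenvectors with a spectral gap, and to resolvents away from the spectrum.

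We use Paul's result from Section 2.2, Slepian's inequality, and the following two facts.

**(F1)** Let $\mathsf X=E_0+\sum_jg_jE_j$ be a real symmetric matrix of order $O(p)$, with deterministic $E_j$ and independent standard normal $g_j$. Suppose that $\|\sum_{j\ge1}E_j^2\|=O(1)$, and that the covariance matrix of the entries of $\mathsf X$ has norm $O(1/p)$. Then
$$
\lambda_{\max}(\mathsf X)\le\lambda_{\max}\Big(I+E_0+\sum_{j\ge1}E_j^2\Big)+o_P(1).
$$
Indeed, Bandeira, Boedihardjo and van Handel (2023, Theorem 2.10) place the spectrum of $\mathsf X$ within $o_P(1)$ of that of its free model $E_0\otimes1+V+V^*$. Here $V=\sum_jE_j\otimes l_j$, and the creation operators satisfy $l_i^*l_j=\delta_{ij}$. The bound follows from $V+V^*\preceq I+V^*V$, as in Lehner (1999).

**(F2)** For weights $w_1>0$ and $w_2\ge0$, put $c_i=w_i/\alpha_i$ and
$$
z(\omega)=\omega+\sum_i\frac{w_i\omega}{\omega-c_i},\qquad\omega>\max_ic_i .
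$$
Let $\omega_e$ be the zero of the increasing function $z'$. If $\Sigma_1=\Sigma_2=I$, the top eigenvalue of $S=w_1S_1+w_2S_2$ tends to $z(\omega_e)$. Also $p^{-1}\operatorname{tr}(z(\omega)I-S)^{-1}\to1/\omega$ for $\omega>\omega_e$ (Marchenko and Pastur, 1967; Silverstein and Choi, 1995; Bai and Silverstein, 1998).

### A.2 Proof of Proposition 1

Let $\ell_1,\ell_2\in\mathbb R^2$ be unit vectors with $\ell_1^\top\ell_2=\sqrt Q$. By the Sherman–Morrison formula, (1) is equivalent to
$$
T_Q(\mu)_i=1-\ell_i^\top\Gamma\ell_i,\qquad\Gamma=\Gamma(\mu)=\big(I+h_1\ell_1\ell_1^\top+h_2\ell_2\ell_2^\top\big)^{-1}. \tag{9}
$$

**Lemma 1.** *Let $\bar\mu=\bar\mu(Q)$.*

- *(a) If $\mu\le T_Q(\mu)$, then $\mu\le\bar\mu$.*
- *(b) If $0<\tau<1$ and $\bar\mu_i>0$, then $T_Q(\tau\bar\mu)_i>\tau\bar\mu_i$.*
- *(c) If $\mu$ has positive coordinates and $\mu\ge T_Q(\mu)$, then $\mu\ge\bar\mu$.*

*Proof.* In (a), the iterates of $\mu$ increase to a fixed point. For (b), the right side of the first equation in (1) is concave in $\mu$ and vanishes at zero, and $x\mapsto x/(1+x)$ is increasing and strictly concave. For (c), take the largest $\tau\le1$ with $\mu\ge\tau\bar\mu$. If $\tau<1$, then (b) gives $\mu_i\ge T_Q(\tau\bar\mu)_i>\tau\bar\mu_i$ whenever $\bar\mu_i>0$. This contradicts maximality. ∎

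**Continuity.** The map $T_Q$ is nondecreasing in $Q$, so $\bar\mu(Q)$ is nondecreasing by (a). Limits of fixed points are fixed points, which gives upper semicontinuity. By (b), $\tau\bar\mu(Q)\le T_{Q'}(\tau\bar\mu(Q))$ for all $Q'$ near $Q$, so (a) gives lower semicontinuity. At $Q=0$ the equations decouple and $\bar\mu_i=\varphi_i$. It follows from (1) that both coordinates of $\bar\mu(Q)$ are positive when $Q>0$ and $\max_is_i>1$.

**Positive fixed points.** Suppose $\Psi(Q)=Q>0$. Then $Q<1$ and $h_1,h_2>0$. Put $y=(1-Q)h_2$. Equation (1) for $i=1$ gives
$$
h_1=\frac{Q}{(1-Q)(1+y)} .
$$
Comparing with $h_1=s_1Q/(1+\lambda_1Q)$ yields the formula for $y$ in (3). The condition $y>0$ then means $Q>\varphi_1$. Equation (1) for $i=2$ becomes
$$
\frac{\bar\mu_2}{1-\bar\mu_2}=h_2(1+R),\qquad R=\frac{Q^2}{y(1+Q+y)} .
$$
Hence $s_2=h_2(\lambda_2+1/\bar\mu_2)=(1+\lambda_2)h_2+1/(1+R)$, which is (3).

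Now regard $y$, $h_2=y/(1-Q)$ and $R$ as functions of $Q\in(\varphi_1,1)$. We have $y'\ge(1+y)/(1-Q)>1$, so $h_2'>1$. Also
$$
R'\le R\Big(\frac2Q-\frac1y\Big)=\frac{2Q/y-Q^2/y^2}{1+Q+y}<1 .
$$
The right side of the equation for $s_2$ is therefore strictly increasing, and there is at most one positive fixed point.

If $s_1\le1$, that right side tends to $1+(1+\lambda_2)(1/s_1-1)$ as $Q\downarrow0$. A solution requires $s_2$ to exceed this value, which is equivalent to $s_1+\varphi_2>1$. Since $\Psi(1)<1$, we conclude that $\Psi(Q)<Q$ on $(0,1]$ when $s_1+\varphi_2\le1$.

**Existence.** Suppose $s_1+\varphi_2>1$. It suffices to show that $\Psi(Q)>Q$ for small $Q>0$. This is clear if $s_1>1$, because then $\Psi(0)>0$. Otherwise $\bar\mu_2\ge\varphi_2>0$, so $h_2\ge\varphi_2/(1-\varphi_2)$, and (1) gives
$$
\frac{\bar\mu_1}{1-\bar\mu_1}\ge\frac{s_1\bar\mu_1}{1+\lambda_1\bar\mu_1}+Q\varphi_2 .
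$$
If $\bar\mu_1\le Q$, dividing by $\bar\mu_1>0$ gives $1/(1-Q)\ge s_1/(1+\lambda_1Q)+\varphi_2$. This fails for small $Q$. ∎

### A.3 Proof of Theorem 1

We begin with a Bayesian problem. Fix $D$. Let $\Lambda_1,\Lambda_2$ be known $D\times D$ matrices with $0\preceq\Lambda_i\preceq\lambda_iI$, possibly depending on $p$. Let $\Theta$ be a uniformly distributed $p\times D$ matrix with orthonormal columns, and let $\Sigma_i=I+\Theta\Lambda_i\Theta^\top$. The observations are the two samples, any independent random seed, and the side information
$$
Y=\sqrt\delta\,\Theta+Z/\sqrt p,
$$
where $Z$ is an independent standard Gaussian matrix.

Write $\langle\cdot\rangle$ for posterior expectation. Put $\bar\Theta=\langle\Theta\rangle$ and $M=\bar\Theta^\top\bar\Theta$, so that $0\preceq M\preceq I$. With $B_i=\Lambda_i(I+\Lambda_i)^{-1}$, define a self-adjoint operator on $\mathbb R^{p\times D}$ by
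$$
\mathcal H\Phi=\Phi\Big(I+\sum_i\alpha_i\Lambda_i\Big)-\sum_i\alpha_iS_i\Phi B_i . \tag{10}
$$

**Lemma 2.** *Every sequence of dimensions has a subsequence along which the following hold for all but countably many $\delta>0$.*

- *(a) $(\mathcal H+\delta)\bar\Theta=\sqrt\delta\,Y+o_P(1)$ in Frobenius norm.*
- *(b) $U^\top(\Theta-\bar\Theta)=o_P(1)$ for every matrix $U$ that is determined by the observations and has bounded norm and a bounded number of columns.*
- *(c) $I-M=\big((1+\delta)I+H_1+H_2\big)^{-1}+o_P(1)$, where*
$$
H_i=\alpha_i\Lambda_i^{1/2}N_i(I+N_i)^{-1}\Lambda_i^{1/2},\qquad N_i=\Lambda_i^{1/2}M\Lambda_i^{1/2}.
$$

*Proof.* **Step 1: invertibility.** Let $\mathcal H_0$ be (10) with $W_iW_i^\top/n_i$ in place of $S_i$. Consider the symmetric matrix $\mathsf X$ on $\mathbb R^D\otimes(\mathbb R^p\oplus\mathbb R^{n_1}\oplus\mathbb R^{n_2})$ with diagonal blocks
$$
-\Big(I+\sum_i\alpha_i\Lambda_i\Big)\otimes I,\qquad-(I+\Lambda_1)\otimes I,\qquad-(I+\Lambda_2)\otimes I .
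$$
Its only other nonzero blocks are $\Lambda_i^{1/2}\otimes W_i/\sqrt p$, between $\mathbb R^p$ and $\mathbb R^{n_i}$, and their transposes.

We have $I+\mathbb E\mathsf X+\mathbb E(\mathsf X-\mathbb E\mathsf X)^2=0$. Distinct Gaussian variables occupy disjoint sets of at most $2D^2$ entries, with coefficients $O(p^{-1/2})$. So (F1) gives $\lambda_{\max}(\mathsf X)\le o_P(1)$. The operator $\mathcal H_0$ is the Schur complement of the last two blocks in $-\mathsf X$, and $\|W_i\|=O_P(\sqrt p)$. Hence $\lambda_{\min}(\mathcal H_0)\ge-o_P(1)$.

The difference $\mathcal H-\mathcal H_0$ has rank at most a constant $R_0$. Thus all but the lowest $R_0$ eigenvalues of $\mathcal H$ are at least $-o_P(1)$. The lowest $R_0$ are tight, so we pass to a subsequence along which they converge in law. If $-\delta$ is not an atom of any of the limit laws, then $G=(\mathcal H+\delta)^{-1}$ has norm $O_P(1)$.

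**Step 2: integration by parts.** The posterior density relative to the uniform law is proportional to
$$
\exp\Big\{\sum_i\frac{n_i}2\operatorname{tr}(B_i\Theta^\top S_i\Theta)+p\sqrt\delta\operatorname{tr}(Y^\top\Theta)\Big\}.
$$
Put $P^\perp=I-\Theta\Theta^\top$. Under the uniform law, each column of $\Theta$, given the others, is uniform on a sphere of dimension $p-D$. The tangent space of this sphere is the range of $P^\perp$. Hence $\int P^\perp\nabla F\,d\Theta=(p-D)\int F\,\Theta\,d\Theta$ for smooth $F$.

Take $F$ to be $f$ times the posterior density. Here $f$ may depend on the observations, and $|f|,\|\nabla f\|_F\le C$. Dividing by $p$ gives
$$
\langle f\Theta\rangle=\Big\langle f\,P^\perp\Big(\sum_i\alpha_iS_i\Theta B_i+\sqrt\delta\,Y\Big)\Big\rangle+o_P(1).
$$
Under the joint law, $\Theta^\top S_i\Theta-(I+\Lambda_i)$ and $\Theta^\top Y-\sqrt\delta I$ tend to zero in $L^1$. By the tower property, so do the posterior expectations of their norms. Since $(I+\Lambda_i)B_i=\Lambda_i$, we obtain
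$$
(\mathcal H+\delta)\langle f\Theta\rangle=\sqrt\delta\,\langle f\rangle Y+o_P(1). \tag{11}
$$
The case $f=1$ is (a). Subtracting $\langle f\rangle$ times (a) from (11) and applying $G$ gives $\langle f\Theta\rangle-\langle f\rangle\bar\Theta=o_P(1)$.

Now take $f=\operatorname{tr}(E^\top\Theta)$, where $E$ is determined by the observations and $\|E\|_F\le C$. Pairing the last relation with $E$ shows that the posterior variance of $f$ is $o_P(1)$. Each entry of $U^\top\Theta$ is such an $f$, which proves (b).

**Step 3: the resolvent determines $M$.** View $G$ as a $D\times D$ array of $p\times p$ blocks, and let $\widehat\Gamma_{ab}=p^{-1}\operatorname{tr}G_{ab}$. Since $Z$ is independent of $(G,\Theta)$, part (a) gives
$$
Z^\top\bar\Theta/\sqrt p=\sqrt\delta\,\widehat\Gamma+o_P(1).
$$
On the other hand, $Y^\top\bar\Theta=\langle Y^\top\Theta\rangle=\sqrt\delta I+o_P(1)$, and $\Theta^\top\bar\Theta=M+o_P(1)$ by (b). Thus the same quantity equals $\sqrt\delta(I-M)+o_P(1)$. Therefore
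$$
\widehat\Gamma=I-M+o_P(1). \tag{12}
$$

**Step 4: leaving out one sample.** Let $G_0=(\mathcal H_0+\delta)^{-1}$. It differs from $G$ by an operator of bounded rank and norm $O_P(1)$, so its normalized block traces are also $\widehat\Gamma+o_P(1)$. Let $\xi_{ij}$ be the columns of $W_i$, and put $\Omega=(1+\delta)I+\sum_i\alpha_i\Lambda_i$. Then
$$
\mathcal H_0+\delta=\Omega\otimes I-\frac1p\sum_{i,j}B_i\otimes\xi_{ij}\xi_{ij}^\top .
$$
Multiplying by $G_0$ and taking normalized block traces gives
$$
I=\Omega\widehat\Gamma-\frac1p\sum_{i,j}B_iJ_{ij}+o_P(1),\qquad(J_{ij})_{ab}=\frac1p\,\xi_{ij}^\top(G_0)_{ab}\,\xi_{ij}.
$$
Define $J_{ij}^-$ in the same way, with sample $(i,j)$ removed from $\mathcal H_0$. Removing a sample increases $\mathcal H_0$. So, with probability tending to one, all these resolvents have norm at most $2/\delta$, and all $J_{ij}$ and $J_{ij}^-$ are bounded.

The resolvent identity gives $J_{ij}=J_{ij}^-+J_{ij}^-B_iJ_{ij}$. Independence gives $J_{ij}^-=\widehat\Gamma+o_P(1)$. By (12) and $\|B_i\|\le\lambda_i/(1+\lambda_i)$, the matrix $I-\widehat\Gamma B_i$ has a bounded inverse with probability tending to one. Hence
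$$
J_{ij}=(I-\widehat\Gamma B_i)^{-1}\widehat\Gamma+o_P(1).
$$
By exchangeability and boundedness, the same holds for the average over $j$. Finally,
$$
B_i\big(I-(I-M)B_i\big)^{-1}=\Lambda_i(I+M\Lambda_i)^{-1}=\Lambda_i-H_i/\alpha_i .
$$
Substituting (12) yields $I=\big((1+\delta)I+H_1+H_2\big)(I-M)+o_P(1)$, which is (c). ∎

**Proof of (4).** Suppose (4) fails along a sequence of rules and previous models. We may assume that the previous overlaps converge to some $Q$. Take $D=2r$, and write $L^\star=\Theta\Lambda_1\Theta^\top$ and $L_{t-1}=\Theta\Lambda_2\Theta^\top$. By equivariance, the law of $Q_t$ does not change if $\Theta$ is drawn uniformly. So Lemma 2 applies along a subsequence.

Let $\Pi_i=P_{\Lambda_i}$ and $\mu_i=\|\Pi_iM\Pi_i\|$, and define $h_i$ from $\mu_i$ as in (1). Since $N_i\preceq\lambda_i\mu_iI$ and $\Lambda_i\preceq\lambda_i\Pi_i$, we have $H_i\preceq h_i\Pi_i$. Lemma 2(c) gives
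$$
M\preceq I-(I+h_1\Pi_1+h_2\Pi_2)^{-1}+(\delta+o_P(1))I .
$$
By Jordan's lemma, the two projections split simultaneously into blocks of dimension at most two. In each block their ranges have dimension at most one, and the squared cosine between them is at most $Q+o(1)$. Formula (9) and monotonicity in $Q$ now give
$$
\mu_i\le T_Q(\mu)_i+\delta+o_P(1),\qquad i=1,2 .
$$
As $\delta\downarrow0$, the compact sets $\{\mu:\mu_i\le T_Q(\mu)_i+2\delta,\ i=1,2\}$ decrease to $\{\mu:\mu\le T_Q(\mu)\}$. By Lemma 1(a), for small $\delta$,
$$
\mathbb P\big(\mu_1\le\Psi(Q)+\varepsilon/2\big)\to1 . \tag{13}
$$
Let the columns of $U$ be an orthonormal basis of the range of $L_t$. By Lemma 2(b),
$$
Q_t=\|U^\top\Theta\Pi_1\|^2=\|U^\top\bar\Theta\Pi_1\|^2+o_P(1)\le\mu_1+o_P(1).
$$
Together with (13) and the continuity of $\Psi$, this is a contradiction. So (4) holds.

For $t\ge J$, apply (4) to the last $J$ steps, starting from $Q_{t-J}\le1$. Since $\Psi$ is continuous and nondecreasing, $Q_t\le\Psi^J(1)+o_P(1)$ uniformly in $t$. Proposition 1 gives $\Psi^J(1)\downarrow Q^\star$. We did not use that $L^\star$ has rank one. ∎

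### A.4 The coupled step

Let the previous model be $\lambda_2uu^\top$, with the sign of $u$ chosen so that $u^\top v\ge0$. Put $v_1=v$ and $v_2=u$. Take $D=2$,
$$
\ell_1=(1,0)^\top,\qquad\ell_2=\big(Q_{t-1}^{1/2},\,(1-Q_{t-1})^{1/2}\big)^\top,\qquad\Lambda_i=\lambda_i\ell_i\ell_i^\top,
$$
and choose $\Theta$ with $\Theta\ell_i=v_i$. For $x_i=\Phi\ell_i$,
$$
\operatorname{tr}(\Phi^\top\mathcal H\Phi)=\|\Phi\|_F^2+\sum_i\alpha_i\lambda_i\Big(|x_i|^2-\frac{x_i^\top S_ix_i}{1+\lambda_i}\Big). \tag{14}
$$
Thus, when $\widehat Q=Q_{t-1}$, the maximizer $\Phi=(x,x')$ of (5) is the lowest eigenvector of $\mathcal H$.

**Lemma 3.** *Suppose $\max_is_i>1$ and $Q_{t-1}\to Q>0$. Then the lowest eigenvalue of $\mathcal H$ is $o_P(1)$. With probability tending to one, the next eigenvalue is at least $c$, and the lowest unit eigenvector has $|x_1|\ge c$. Moreover, $(x_1^\top v)^2/|x_1|^2\to\Psi(Q)$ in probability.*

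*Proof.* **Step 1: spectral gap.** Condition on $\Theta$. With $\tilde x_i=\Sigma_i^{1/2}x_i$, write
$$
\alpha_ix_i^\top S_ix_i=\max_{e_i}\big\{2\tilde x_i^\top W_ie_i/\sqrt p-|e_i|^2\big\}.
$$
For $\|\Phi\|_F=1$, we may restrict to $|e_i|\le C$ with probability tending to one.

Consider the Gaussian processes
$$
\tilde x^\top We+\gamma|\tilde x||e|\qquad\text{and}\qquad|e|\,g^\top\tilde x+|\tilde x|\,g'^\top e,
$$
where $\gamma,g,g'$ are independent standard Gaussians. They have equal variances. The covariance of the first exceeds that of the second by
$$
\big(|\tilde x||\tilde x'|-\tilde x^\top\tilde x'\big)\big(|e||e'|-e^\top e'\big)\ge0 .
$$
These properties persist for independent sums over $i$. The term containing $\gamma$ is $o_P(1)$ after division by $\sqrt p$.

By Slepian's inequality with deterministic offsets (Gordon, 1985), a high-probability lower bound for (14) on a deterministic closed set of unit $\Phi$ follows, up to $o_P(1)$, from the same bound for
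$$
\|\Phi\|_F^2+\sum_i\Big[\alpha_i\lambda_i|x_i|^2-\frac{\lambda_i}{1+\lambda_i}\Big(|g_i^\top x_i|+\sqrt{\alpha_i\big(|x_i|^2+\lambda_i(v_i^\top x_i)^2\big)}\Big)^2\Big]. \tag{15}
$$
Here $g_1,g_2$ are independent $N(0,I_p/p)$ vectors. At a further cost of $o_P(1)$, we may take them orthonormal and orthogonal to the columns of $\Theta$.

Both coordinates of $\bar\mu=\bar\mu(Q)$ are positive. Let $\mu=\tau\bar\mu$, with $\tau<1$ close to one, and define $h_i$ and $\Gamma$ from $\mu$. The Cauchy–Schwarz inequality gives
$$
\frac{(a+b)^2}{1+\lambda_i}\le\frac{a^2}{\lambda_i(1-\mu_i)}+\frac{b^2}{1+\lambda_i\mu_i}.
$$
Hence (15) is at least
$$
\operatorname{tr}(\Phi\Gamma^{-1}\Phi^\top)-\sum_i\frac{(g_i^\top x_i)^2}{1-\mu_i}-\sum_i\frac{h_i}{\mu_i}(v_i^\top x_i)^2 . \tag{16}
$$

Use the inner product $\operatorname{tr}(\Phi\Gamma^{-1}\Phi'^\top)$. The functionals $g_i^\top x_i$ and $v_i^\top x_i$ are represented by $g_i(\Gamma\ell_i)^\top$ and $v_i(\Gamma\ell_i)^\top$. The two matrices containing $g_i$ are orthogonal to each other and to the two containing $v_i$. Their squared norms are $1-T_Q(\mu)_i$, which is less than $1-\mu_i$ by Lemma 1(b). So the first sum in (16) is a quadratic form with eigenvalues less than one.

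The nonzero eigenvalues of the second sum are those of the matrix
$$
\mathsf R_{ij}=(\ell_i^\top\ell_j)(\ell_i^\top\Gamma\ell_j)\,h_j/\mu_j .
$$
Its entries are positive, since $\ell_1^\top\Gamma\ell_2=\sqrt Q\det\Gamma$. At $\tau=1$, the identity $I-\Gamma=\Gamma\sum_jh_j\ell_j\ell_j^\top$ gives $\mathsf R\bar\mu=\bar\mu$. By the Perron–Frobenius theorem, the second eigenvalue of $\mathsf R$ is less than one. This remains true for $\tau$ near one.

Therefore (16) is at least $c\|\Phi\|_F^2$ on the hyperplane orthogonal to the top eigenvector of the second sum. This hyperplane is deterministic given $\Theta$. The Courant–Fischer theorem now bounds the second-lowest eigenvalue of $\mathcal H$ below by a positive constant.

**Step 2: the eigenvector.** The claims are invariant under rotations, and it suffices to prove them along subsequences. So take $\Theta$ uniform and apply Lemma 2.

Now let $\mu_i=\ell_i^\top M\ell_i$. Then $H_i=h_i\ell_i\ell_i^\top$ exactly. For $\delta\le1$, Lemma 2(c) and (9) give $\mu_i\ge T_Q(\mu)_i+c\delta-o_P(1)$. By Lemma 1(c) and (13),
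$$
\Psi(Q)\le\mu_1\le\Psi(Q)+\varepsilon
$$
with probability tending to one, provided $\delta$ is small. The vector $\bar x=\bar\Theta\ell_1$ satisfies $|\bar x|^2=\mu_1$. By Lemma 2(b), $\bar x^\top v=\mu_1+o_P(1)$. Its squared correlation with $v$ is therefore $\mu_1+o_P(1)$.

Lemma 2(a) gives $\|\mathcal H\bar\Theta\|_F\le C\sqrt\delta$ with probability tending to one, while $\|\bar\Theta\|_F^2\ge\Psi(Q)>0$. So $\mathcal H$ has an eigenvalue of size $O(\sqrt\delta)$. By Step 1 it is the lowest eigenvalue, and $\bar\Theta$ lies within $O(\sqrt\delta)$ of a multiple of its eigenvector. The operator $\mathcal H$ does not depend on $\delta$. Letting $\delta$ and $\varepsilon$ tend to zero proves the lemma. ∎

### A.5 Weighted sample covariance matrices

Use the notation of (F2), and put $A_i(\omega)=w_i\lambda_i/(\omega-c_i)$. Then
$$
z'(\omega)=1-\frac{A_1^2}{s_1}-\frac{A_2^2}{s_2},\qquad\frac{\omega}{\omega-c_i}=1+\frac{\lambda_iA_i}{s_i}. \tag{17}
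$$
The next lemma is a standard computation for spiked models; compare Fan, Johnstone and Sun (2018).

**Lemma 4.** *Let $\Sigma_i=I+\lambda_iv_iv_i^\top$, let $E$ be a plane containing $v_1$ and $v_2$, and let $S=w_1S_1+w_2S_2$. The Schur complement of the $E^\perp$ block in $z(\omega)I-S$ equals*
$$
\omega\big(I-A_1v_1v_1^\top-A_2v_2v_2^\top\big)+o_P(1).
$$
*This holds locally uniformly for $\omega>\omega_e$, together with the derivative.*

*Proof.* Let $N$ be the diagonal matrix of the $n+m$ sample weights $w_i/n_i$. Let $X_E$ and $W$ be the components of the joint data matrix in $E$ and $E^\perp$. They are independent, and $W$ is standard Gaussian. The Schur complement is $zI-X_EKX_E^\top$, where
$$
K=N+NW^\top(zI-WNW^\top)^{-1}WN .
$$
By (F2), $\|K\|=O_P(1/p)$. The columns of $X_E$ are independent centered Gaussian vectors, so $X_EKX_E^\top$ is within $o_P(1)$ of its conditional mean given $W$.

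For a sample $j$ from source $i$, the Sherman–Morrison formula and (F2) give $n_iK_{jj}\to w_i/(1-c_i/\omega)$. These quant's are exchangeable within each source and uniformly bounded with probability tending to one. The conditional mean is therefore
$$
\sum_i\frac{w_i\omega}{\omega-c_i}\big(I+\lambda_iv_iv_i^\top\big)+o_P(1),
$$
which gives the stated limit. With probability tending to one, the functions involved are analytic and uniformly bounded on a complex neighborhood of each compact subset of $(z(\omega_e),\infty)$. This gives local uniformity and convergence of the derivative. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

After one step the model has the form $\lambda_2uu^\top$. We condition on it and write $Q=(u^\top v)^2$.

**Estimation of the overlap.** The vector $b$ satisfies $(b^\top v_i)^2\to\varphi_i>0$, and its component orthogonal to $v_i$ is isotropic. Hence $(b^\top v_j)^2=\varphi_iQ+o_P(1)$. Since $S_j$ is independent of $b$, we get $\widehat Q=Q+o_P(1)$.

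The matrix in (5) depends continuously on $\widehat Q$. By Lemma 3 and Section A.1, for any fixed $\eta>0$, the coupled step has overlap within $\eta$ of $\Psi(Q)$ except with probability $e^{-cp}$. This is uniform over $Q\in[\varepsilon_0/2,1]$. Likewise, $|\widehat Q-Q|<\varepsilon_0/2$ except with probability $e^{-cp}$, uniformly over all $Q$.

**The restart step.** If $s_1>1$, this step has overlap close to $\varphi_1$, except with exponentially small probability. We take $\varepsilon_0=\varphi_1/4$.

Now let $s_1\le1$. As $A\uparrow s_1$, the ratio $(1-A^2/s_1)/(1-A)^2$ tends to $1/(1-s_1)$, read as $\infty$ when $s_1=1$. By (2), we can fix $A\in(0,s_1)$ with
$$
\beta:=\varphi_2\,\frac{1-A^2/s_1}{(1-A)^2}>1 .
$$
Use the weights $(w_1,w_2)=(1,0)$, and put $\omega=1/\alpha_1+\lambda_1/A$ and $z=z(\omega)$. By (17), $\omega>\omega_e$. Since $s_1\le1$, the matrix $G=(zI-S_1)^{-1}$ has bounded norm with high probability. For any fixed unit vector $e\perp v$, Lemma 4 and differentiation in $z$ give
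$$
v^\top Gv\to\frac1{\omega(1-A)},\qquad|Ge|^2\to\frac1{\omega^2(1-A^2/s_1)} .
$$
At any fixed tolerance, these statements fail with probability at most $e^{-cp}$.

The component of $b$ orthogonal to $u$ is isotropic in $u^\perp$. The component of $Gv$ orthogonal to $v$ is isotropic in $v^\perp$ and independent of $b$. Consequently,
$$
v^\top(Gb+\zeta g)=(v^\top Gv)(b^\top u)(u^\top v)+\xi,\qquad\mathbb E\big[\xi^2\,\mathbf 1\{\|G\|\le C\}\big]\le C/p .
$$
Next split $b$ along $v$ and $v^\perp$. For each fixed $\eta>0$, except with probability $e^{-cp}$,
$$
|Gb+\zeta g|\le\frac1{\omega\sqrt{1-A^2/s_1}}+C\sqrt Q+2\zeta+\eta .
$$
Also $(b^\top u)^2\to\varphi_2$, again with exponentially small failure probability. Since $\beta>1$, we can choose $\zeta,\eta>0$ and $\varepsilon_0<Q^\star/4$ so small that Chebyshev's inequality gives
$$
\mathbb P\big(\text{restart overlap}<(1+c)Q\big)\le\frac C{pQ}+e^{-cp},\qquad0<Q\le2\varepsilon_0 . \tag{18}
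$$
Finally, $g^\top v$ is an independent $N(0,1/p)$ variable. So for each fixed $K$, the restart overlap exceeds $K/p$ with probability at least some $\pi_K>0$, uniformly in $Q$ and in large $p$. Both conclusions also hold when $s_1>1$.

**Iteration.** Fix a large $K$ and start from any model.

1. Within a number of steps that depends only on $K$, the overlap reaches $K/p$ with probability at least $1-1/K-o(1)$.
2. By (18), it then grows geometrically and reaches $\varepsilon_0/2$ within $C_1\log p$ steps. The failure probabilities sum to at most $C/K+o(1)$. Neither $C$ nor $C_1$ depends on $K$.
3. On $[\varepsilon_0/2,2\varepsilon_0]$, both possible updates increase the overlap by a fixed amount, except with probability $O(1/p)$. Above $2\varepsilon_0$, the coupled step is used with high probability and follows $\Psi$ to any prescribed accuracy. By Proposition 1, the overlap enters $[Q^\star-\varepsilon,Q^\star+\varepsilon]$ after a bounded number of steps. For small $\varepsilon$, each later step leaves this interval with probability at most $e^{-cp}$.

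After $\lceil(C_1+1)\log p\rceil$ steps, the overlap is therefore within $\varepsilon$ of $Q^\star$ with probability at least $1-C/K-o(1)$, uniformly in the starting model. For a general $t$, apply this to the last $\lceil(C_1+1)\log p\rceil$ steps, using the Markov property. Let $p\to\infty$ and then $K\to\infty$. This proves Theorem 2. ∎

**Proof of Corollary 1.** Parts 1 and 2 follow from Proposition 1 and Theorems 1 and 2. For $s_1\le1$, condition (2) is equivalent to $s_1(s_2+\lambda_2)>1+\lambda_2$, which gives part 3.

For part 4, write $\lambda=\lambda_1=\lambda_2$ and $\rho=(1-Q^\star)/(1-\varphi_1)\in(0,1)$. Then $Q^\star\to1$ and $s_1(1-Q^\star)=(1+\lambda)\rho(1+o(1))$. The formula for $y$ in (3) gives $\rho(1+y)\to1$. The last fraction in the equation for $s_2$ lies in $[0,1]$, so $y=(\rho/k)(1+o(1))$. Every limit point of $\rho$ therefore solves $\rho^2+k\rho-k=0$. ∎

### A.7 Proof of Theorem 3

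**Part 1.** Let $\vartheta(\omega)$ be the top eigenvalue of $A_1(\omega)vv^\top+A_2(\omega)uu^\top$. It is strictly decreasing, with slope locally bounded away from zero. The equation $\vartheta=1$ is (6). Call its solution $\omega_Q$. By (17), $\Delta=z'(\omega_Q)$.

Suppose first that $\Delta\le0$, so that $\omega_Q\le\omega_e$. For every $\omega>\omega_e$, the limit in Lemma 4 is positive definite. Together with interlacing, this shows that the top eigenvalue of $S$ tends to $z(\omega_e)$. The spectral theorem gives
$$
(u_t^\top v)^2\le\big(z(\omega)-\lambda_{\max}(S)\big)\,v^\top(z(\omega)I-S)^{-1}v\le\frac{z(\omega)-z(\omega_e)}{\omega(1-\vartheta(\omega))}+o_P(1). \tag{19}
$$
The numerator is $O((\omega-\omega_e)^2)$, and the denominator is at least $c(\omega-\omega_e)$. Letting $\omega\downarrow\omega_e$ gives $Q_t\to0$.

Now suppose that $\Delta>0$. Outside the excluded case, the eigenvalue $\vartheta(\omega_Q)$ is simple; let $e$ be its unit eigenvector. By Lemma 4, $S$ has an isolated top eigenvalue tending to $z(\omega_Q)$.

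The $E$-component $u_E$ of the corresponding unit eigenvector is a null vector of the Schur complement $\mathcal S(z)$. The normalization $|u_t|=1$ reads $u_E^\top\mathcal S'(z)u_E=1$. Therefore
$$
Q_t\to\frac{z'(\omega_Q)\,(e^\top v)^2}{-\omega_Q\,\vartheta'(\omega_Q)} .
$$
Put $\pi_i=A_i(e^\top v_i)^2$. The eigenvector equation gives $\pi_1+\pi_2=1$ and $(1-A_1)\pi_1=(1-A_2)\pi_2$. First-order perturbation and (17) give
$$
-\omega_Q\,\vartheta'(\omega_Q)=\sum_i\pi_i\Big(1+\frac{\lambda A_i}{s_i}\Big).
$$
Substitution yields (7). In both cases Section A.1 makes the failure probability exponentially small, through the spectral gap or through (19).

For the remaining parts, (6) and (7) give, for $Q>0$,
$$
\frac{F_w(Q)}Q=\frac{A_2\,\Delta_+}{(1-A_1)\big[(1-A_2)(1+\lambda A_1/s_1)+(1-A_1)(1+\lambda A_2/s_2)\big]}. \tag{20}
$$

**Part 2.** We show that, for all $Q\in[0,1]$,
$$
(1-A_1)(2-A_1-A_2)-A_2\Delta>0 . \tag{21}
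$$
If $s_1\le1$, then $s_2\le3/2$. With $a=1-A_1\ge0$ and $B=A_2\in(0,1]$, the left side of (21) is at least
$$
(1+B)a^2+(1-3B)a+\tfrac23B^3 .
$$
This is positive if $B\le1/3$. If $B>1/3$, use $3B-1\le9B^2/4$ to bound its discriminant:
$$
(3B-1)^2-\tfrac83B^3(1+B)\le\big(\tfrac{81}{16}-\tfrac{16}3\big)B^4<0 .
$$
So (21) holds for $s_1\le1$. For fixed $\lambda,k,w$, the solution of (6) is continuous in $(s_1,Q)$. By compactness of $[0,1]$, (21) extends to all $s_1<\bar s$, for some $\bar s>1$.

Inequality (21) shows that $\Delta<0$ whenever $A_1=1$. Thus $F_w$ is defined and continuous on $[0,1]$, with $F_w(0)=0$. By (20) and (21), $F_w(Q)<Q$ for $Q>0$.

The envelope $\bar F(Q)=\max_{Q'\le Q}F_w(Q')$ is continuous and nondecreasing, and satisfies the same inequality. Hence $\bar F^J(1)\to0$. Applying part 1 to the last $J$ steps gives
$$
\limsup_{p\to\infty}\ \sup_{t>J}\ \mathbb EQ_t\le\bar F^J(1),
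$$
which proves total collapse.

**Part 3.** At $Q=0$, either $A_1=1$, or $A_2=1$ and $A_1<1$. In the first case $\Delta<0$ because $s_1<1$, so $F_w$ vanishes near zero.

In the second case, put $\kappa=1-1/s_2$. The Cauchy–Schwarz inequality gives
$$
1\le\frac{(1-A_1)^2}{1-\kappa s_1}+\frac{A_1^2}{\kappa s_1}.
$$
By (20) and (8),
$$
\lim_{Q\downarrow0}\frac{F_w(Q)}Q=\frac{(\kappa-A_1^2/s_1)_+}{(1-A_1)^2(1+\lambda/s_2)}\le\frac{\varphi_2}{1-\kappa s_1}<1 .
$$
In either case, $\max_{Q\le\varepsilon}F_w(Q)<\varepsilon$ for all small $\varepsilon$. The initial overlap tends to $\varphi_1=0$, and each step leaves $[0,\varepsilon]$ with probability at most $e^{-2cp}$ for some $c>0$. A union bound over $e^{cp}$ steps finishes the proof. ∎
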